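\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}

\title{Optimal Reductions of Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many reinforcement learning methods attack a problem with a large discount factor $\gamma'$ by solving problems with a smaller discount factor $\gamma$. We determine how far this can be taken. We give a planner a solver that returns, to accuracy $\kappa$, the optimal $\gamma$-discounted value of any environment with at most $s$ actions per state that can be simulated from the original Markov decision process (MDP). For MDPs with binary random transitions and large enough $s$, the power of this solver changes abruptly when $(1-\gamma)/(1-\gamma')$ is of order $\log(1/\kappa)\log\log s$. Below the threshold, a Taylor expansion of the discount factor combined with options finds a near-optimal action with one call per action. Above it, every planner needs a number of calls that is nearly linear in the size of the MDP, however it adapts its calls to earlier answers. The lower bound is unconditional, and it already holds for MDPs whose size is polynomial in the horizon.
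\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning (RL) algorithms are usually designed around the optimal value function of a discounted Markov decision process (MDP),
\[
V^*_\gamma(x)=\max_\pi\ \E_\pi\Big[\sum_{t\ge0}\gamma^t r_t\ \Big|\ x_0=x\Big].
\]
The effective horizon $H=1/(1-\gamma)$ that an algorithm handles well is often much shorter than that of the task. The task is then better described by a discount factor $\gamma'>\gamma$, with horizon $H'=1/(1-\gamma')$. \citet{tang2021} asked how the $\gamma'$-objective can be evaluated and optimized using estimates made for $\gamma$. For a fixed policy $\pi$ with transition matrix $P^\pi$, they gave the Taylor expansion
\begin{equation}
V^\pi_{\gamma'}=\sum_{j\ge0}\big((\gamma'-\gamma)(I-\gamma P^\pi)^{-1}P^\pi\big)^jV^\pi_\gamma .
\label{eq:taylor}
\end{equation}
For optimization, they derived policy updates from truncations of this series and reported empirical gains. They did not establish when a short-horizon method can find behavior that is optimal for $\gamma'$.

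Options, action chunks, subgoals and reward shaping are often used for the same purpose \citep{sutton1999,cheng2021,park2025horizon}. Each builds a new environment from the given one and passes it to a learner with a shorter horizon. A counterexample to one construction says little about the next, so we consider all of them at once: \emph{If problems with discount factor $\gamma$ could be solved for free, how much would this help with a problem whose discount factor is $\gamma'$?}

\paragraph{Main idea.}
Two resources can be exchanged for horizon. One is the accuracy $\kappa$ of the short-horizon solver, and the other is the number $s$ of actions in the environments given to it. We show that the best possible exchange is
\begin{equation}
\frac{H'}{H}\ \asymp\ \log\frac1\kappa\cdot\log\log s .
\label{eq:threshold}
\end{equation}
In Section~\ref{sec:upper}, we attain the first factor with a control version of Eqn~\eqref{eq:taylor} and the second with options. Section~\ref{sec:lower} contains the main result: once $H'/H$ exceeds this product by a constant factor, the solver is almost useless. Even an adaptive planner then needs nearly as many calls as it would take to read the whole MDP. In Section~\ref{sec:hard}, we construct the hard MDPs and explain the three steps of the argument. Complete proofs are in Appendix~\ref{app:proofs}.

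\section{Background}
\label{sec:background}

An MDP $M$ has finitely many states and actions, rewards $r(x,a)\in[0,1]$, transitions $p(\cdot|x,a)$ and an initial state $x_\circ$. Its \emph{size} is its number of state-action pairs. It is \emph{binary} if each pair has at most two successors. We write $Q^*_{\gamma'}$ for the optimal Q-function, and call an action $a$ \emph{$\Delta$-optimal} if $Q^*_{\gamma'}(x_\circ,a)\ge V^*_{\gamma'}(x_\circ)-\Delta$. Values lie in $[0,H']$, so $\Delta=H'/5$ is a weak requirement. Throughout, $M$ is an unknown member of a known class of MDPs with common states and actions. A \emph{query} at $(x,a)$ returns $r(x,a)$ and the whole distribution $p(\cdot|x,a)$.

\subsection{Environments, solvers and planners}

Fix a discount factor $\gamma\in[0,1)$, integers $s,k\ge1$ and an accuracy $\kappa>0$.

An \emph{environment} has a countable state set, an initial state, and between $1$ and $s$ actions at each state. None of these depend on $M$. Its \emph{step rule} receives a state, an action and a fresh random seed. It makes at most $k$ adaptive queries to $M$, and returns a reward in $[0,1]$ and a next state. The \emph{value} of the environment is $(1-\gamma)$ times its optimal $\gamma$-discounted return, and lies in $[0,1]$.

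A \emph{solver} for $M$ is any map that sends each environment to a number within $\kappa$ of its value.

A \emph{planner} is a randomized algorithm that calls the solver on environments of its choice and then outputs an action at $x_\circ$. Each environment may depend on all earlier answers. The planner may also query $M$ directly, and we count such a query as a call. It is \emph{$\Delta$-correct} if, for every $M$ in the class and every solver for $M$, its output is $\Delta$-optimal with probability at least $2/3$. We bound the worst-case number of calls. There is no limit on the computation done by the planner or by a step rule.

\paragraph{What a planner can do.}
An environment can keep any amount of history, reset to any state of $M$, run long rollouts within one step, and reshape rewards or termination. Its actions can be subgoals, action sequences, or the parameters of a skill with $\log_2s$ bits.

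A planner can also obtain actions from the solver. Repeatedly halving the action set yields a nearly greedy action at any given state, with $2\lceil\log_2s\rceil$ calls and a loss of at most $2\kappa\lceil\log_2 s\rceil$. In the same way it can fit a critic with $\log_2s$ bits to any bounded loss that can be sampled with $k$ queries, by treating the parameters as an action. It can then bootstrap from this critic in later calls.

\paragraph{Two easy cases.}
Let $T=\lceil H'\ln20\rceil$, so that rewards after time $T$ contribute at most $H'/20$. To evaluate a given policy, one step can run a rollout of length $T$ and return its normalized return. To control a deterministic MDP with $A$ actions, one action can specify a sequence of $T$ actions. In both cases $\gamma=0$, $k=T$ and $\kappa=1/20$ suffice for error $H'/5$, and $\log s$ is at most $T\log A$. We will see that the situation changes when decisions must respond to random outcomes.

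\section{Taylor Expansions of Optimal Values}
\label{sec:upper}

This section gives the upper bound in Eqn~\eqref{eq:threshold}. Its ingredients are known, and we combine them to obtain a benchmark for the lower bound.

\subsection{Expansions for control}

Consider an MDP with nonnegative rewards and two discount factors $0\le\gamma_0\le\gamma_1<1$. Write $PV(x,a)=\sum_{x'}p(x'|x,a)V(x')$. Set $V_{-1}=0$, and for $j\ge0$ define $V_j$ and $Q_j$ by
\begin{equation}
Q_j=r+\gamma_0PV_j+(\gamma_1-\gamma_0)PV_{j-1},\qquad V_j(x)=\max_aQ_j(x,a).
\label{eq:control}
\end{equation}
Each order is a $\gamma_0$-discounted control problem. With one action per state, $V_K$ is the sum of the terms $j\le K$ of Eqn~\eqref{eq:taylor}, taken with the discount factors $\gamma_0$ and $\gamma_1$. In general, Eqn~\eqref{eq:control} is the multi-step greedy value iteration of \citet{efroni2018}, and the next bound is their contraction rate.

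\begin{proposition}
\label{prop:expansion}
For all $K\ge0$,
\[
0\le Q^*_{\gamma_1}-Q_K\le\Big(\frac{\gamma_1-\gamma_0}{1-\gamma_0}\Big)^{K+1}\|V^*_{\gamma_1}\|_\infty .
\]
\end{proposition}

\subsection{Folding the expansion into one environment}

All orders up to $K$ fit into one environment, whose state records the current order. Scaling the rewards of order $j$ by $2^{-j}$ halves the weight on the order below. The total weight on the future is then at most $(1+\gamma_0)/2$, so we take $\gamma_0=2\gamma-1$. The price is that the answer is scaled by $2^{-K}$.

Options shorten the horizon further. In a binary MDP, an \emph{option of length $\ell$} is a binary decision tree that gives the action after each sequence of fewer than $\ell$ outcomes. With $A$ actions per state, there are at most $A^{2^\ell}$ options, and they turn $\gamma'$ into $\gamma_1=(\gamma')^\ell$. Algorithm~\ref{alg:step} combines the two constructions.

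\begin{algorithm}[h]
\caption{One step of the Taylor environment}
\label{alg:step}
\begin{algorithmic}
\REQUIRE A state $(x,j)$ with $0\le j\le K$ and an option of length $\ell$.
\STATE 1. Run the option from $x$, observing rewards $r_0,\dots,r_{\ell-1}$ and a final state $x'$.
\STATE 2. Emit the reward $2^{-j}\ell^{-1}\sum_{t<\ell}(\gamma')^tr_t$.
\STATE 3. Move to $(x',j)$ with probability $\gamma_0/\gamma$ and to $(x',j-1)$ with probability $(\gamma_1-\gamma_0)/(2\gamma)$. Otherwise move to an absorbing state with zero reward. States of order $-1$ are also absorbing, with zero reward.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:upper}
Let $1/2\le\gamma<\gamma'<1$ and let $1\le\ell\le H'/H$ be an integer. Suppose that
\[
s\ge A^{2^\ell},\qquad k\ge\ell,\qquad \log_2\frac1\kappa\ge\frac{14H'}{\ell H}.
\]
Then there is an $H'/5$-correct planner for binary MDPs with at most $A$ actions per state that makes one call for each action at $x_\circ$.
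\end{proposition}

Shortening the horizon by a given factor in this way takes accuracy exponential in that factor, or a doubly exponential number of actions, or a mixture of the two. We now show that no other construction does better.

\section{Limits of Discount Reductions}
\label{sec:lower}

\subsection{The lower bound}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $0\le\gamma<\gamma'<1$ and $0<\kappa\le1/4$, and let $k,N\ge1$ and $s\ge\max\{16,N,H'\}$ be integers. Suppose that
\begin{equation}
H\,\ln\frac1\kappa\,\ln\ln s\ \le\ c\,H'.
\label{eq:hypothesis}
\end{equation}
Then there is a class of binary MDPs, with two actions at $x_\circ$ and size at most $S=N(kH'\ln s/\kappa)^C$, on which every $H'/5$-correct planner makes at least
\[
\frac{c\,\kappa^3}{kH'}\,N
\]
calls.
\end{theorem}

The parameter $N$ scales the size of the MDP. Since $S$ direct queries determine $M$, the bound is within a factor $\mathrm{poly}(k,H',\ln s,1/\kappa)$ of the trivial upper bound. The condition~\eqref{eq:hypothesis} is also tight, up to the value of the constant.

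\begin{corollary}[Threshold]
\label{cor:threshold}
Take parameters as in Theorem~\ref{thm:main}, without assuming~\eqref{eq:hypothesis}. Suppose that $\gamma\ge1/2$, $\kappa\le2^{-28}$, $k\ge\log_2\log_2s$ and $\log_2s\ge(\log_2S)^2$. Consider binary MDPs of size at most $S$ with two actions at $x_\circ$, and $H'/5$-correct planners for them.
\begin{enumerate}
\item If $H\ln(1/\kappa)\ln\ln s\ge56H'$, two calls suffice.
\item If $H\ln(1/\kappa)\ln\ln s\le cH'$, at least $c\kappa^3N/(kH')$ calls are necessary in the worst case.
\end{enumerate}
\end{corollary}

The hard MDPs need not be large. The next statement uses resources that, as we saw in Section~\ref{sec:background}, remove the horizon entirely for evaluation and for deterministic control.

\begin{corollary}[Polynomial resources]
\label{cor:poly}
Fix $a\ge1$ and $\eta\in(0,1)$. Let $k=\lceil(H')^a\rceil$, $s=2^k$ and $\kappa=1/k$. There is $c'>0$ such that, if $H'$ is large enough and $H\le c'H'/(\ln H')^2$, then some class of binary MDPs of size $S'\le\mathrm{poly}(H')$ forces every $H'/5$-correct planner to make at least $(S')^{1-\eta}$ calls.
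\end{corollary}

\paragraph{Connections to bootstrapping.}
One can avoid the factor $2^{-K}$ of Section~\ref{sec:upper} by solving Eqn~\eqref{eq:control} one order at a time and storing each $V_j$. This takes one call per state and per order. It is natural to hope that a compact critic, a learned shaping potential or a few well-chosen skills could replace the stored table. Theorem~\ref{thm:main} shows that in the worst case they cannot, as long as they are obtained from the solver.

\paragraph{Extensions to $\gamma'=1$.}
Theorem~\ref{thm:main} also holds for the undiscounted return over $T$ steps, with $H'$ replaced by $T$. The same MDPs work; see Appendix~\ref{app:theorems}.

\subsection{Known dynamics}

Suppose now that the transition kernel is known and only the rewards vary. Environments may then use anything that can be computed from the dynamics at no cost, such as successor representations, $\gamma$-models \citep{janner2020} or pretrained skills. The same obstruction appears at a finer accuracy.

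\begin{theorem}
\label{thm:known}
Let $\Delta\ge1$, and replace the right-hand side of~\eqref{eq:hypothesis} by $cH'/\Delta$. Then Theorem~\ref{thm:main} holds for $\Delta$-correct planners, with a class of MDPs that share one transition kernel.
\end{theorem}

\section{Construction of the Hard MDPs}
\label{sec:hard}

The MDP consists of $N$ blocks. In a \emph{winning} block the agent can collect reward forever. In a \emph{decoy} block it cannot, but a decoy can imitate a winning block in any short-horizon environment. We hide one winning block among decoys.

Given $\epsilon\in(0,1)$ and integers $D,R,k\ge1$ and $s\ge16$, we set
\begin{equation}
\begin{gathered}
L=D+2,\qquad B=\lceil\log_2s\rceil+2,\qquad\lambda=\lceil2\log_2(8LBR)\rceil,\qquad n=2^\lambda,\\
\xi=\frac{\epsilon}{16L},\qquad p=\frac{\xi}{k(R+1)},\qquad m=\Big\lceil\Big(\frac{n}{p\xi^2}\Big)^2\Big\rceil .
\end{gathered}
\label{eq:params}
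\end{equation}
Here $D$ will be the horizon of the solver and $R$ the time that the agent can survive in a decoy. Lemmas~\ref{lem:levels}, \ref{lem:imitation} and~\ref{lem:adaptive} assume that
\begin{equation}
R\ \ge\ 8L\big(\log_2(1+2\lambda B)+2\big).
\label{eq:room}
\end{equation}

\subsection{Winning blocks and decoys}

Let $U=\{0,1\}^\lambda$ be a set of \emph{nodes}. For $u\in U$, let $u^0$ and $u^1$ be obtained by deleting the first bit of $u$ and appending $0$ or $1$. This is the de Bruijn graph. A \emph{cell} is a pair $(u,j)$ of a node and a \emph{label} $j\in[m]=\{1,\dots,m\}$. A \emph{move} is a tuple $e=(u,j,j_0,j_1)$, and its cells are $(u,j)$, $(u^0,j_0)$ and $(u^1,j_1)$. A \emph{table} $w$ gives a bit $w(e)$ to each move.

Tables $\bw=(w_1,\dots,w_N)$ define an MDP $M(\bw)$ as follows.
\begin{itemize}
\item At $x_\circ$, the action \textsf{quit} pays a constant $r_\circ$ and leads to an absorbing state that pays $r_\circ$ at each step. The action \textsf{enter} pays $0$ and leads to a hub.
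\item At the hub, the agent chooses $(i,j)\in[N]\times[m]$, receives $0$, and goes to the cell $(0^\lambda,j)$ of block $i$.
\item At the cell $(u,j)$ of block $i$, the agent chooses $(j_0,j_1)\in[m]^2$ and receives $w_i(u,j,j_0,j_1)$. It then goes to $(u^0,j_0)$ or $(u^1,j_1)$ in the same block, with equal probability.
\end{itemize}
This is the \emph{fixed-kernel} version. In the \emph{fatal} version, a move whose bit is $0$ leads instead to an absorbing state with zero reward. In both versions, a query reveals at most one bit of $\bw$.

A labeling $\alpha\in[m]^U$ defines the \emph{winning table} $w_\alpha$. We set $w_\alpha(e)=1$ if and only if each cell of $e$ has the form $(u,\alpha_u)$.

A map $y$ from cells to $\{0,\dots,R\}\cup\{\bot\}$ defines the \emph{decoy table} $w_y$. We call $y(u,j)$ the \emph{level} of the cell. We set $w_y(u,j,j_0,j_1)=1$ if and only if none of the three cells has level $\bot$ and
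\begin{equation}
y(u,j)\ \ge\ 1+\tfrac12\big(y(u^0,j_0)+y(u^1,j_1)\big).
\label{eq:descent}
\end{equation}
Let $\mu$ be the law of $y$ under which the cells are independent and each of the levels $0,\dots,R$ has probability $p$. Every rewarded move in a decoy lowers the expected level, which gives the following bounds.

\begin{lemma}
\label{lem:values}
If some block is winning, then $Q^*_{\gamma'}(x_\circ,\textsf{enter})=(\gamma')^2H'$. If all blocks are decoys, this Q-value is at most $R$ in the fatal version, and at most $(\gamma')^2\big(H'+1-\frac{H'+1}{R+1}\big)$ in the fixed-kernel version.
\end{lemma}

\subsection{Assigning levels online}

No assignment of levels to all nodes decreases on average everywhere. The next lemma shows that one can keep up this appearance for $L$ rounds, when nodes are revealed in batches and earlier levels cannot be revised.

\begin{lemma}
\label{lem:levels}
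There is a rule with the following property. For any chain $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_t\subseteq U$ with $t\le L$ and $|I_t|\le LB$, it gives each $u\in I_i\setminus I_{i-1}$ a level $z(u)\in\{0,\dots,R\}$ that depends only on $u$ and $I_1,\dots,I_i$. Moreover,
\[
z(u)\ge1+\tfrac12\big(z(u^0)+z(u^1)\big)\qquad\text{whenever }u,u^0,u^1\in I_t .
\]
\end{lemma}

In each round we lower the levels of the unrevealed nodes by a clipped Green function of the random walk. The clipping leaves revealed nodes unchanged. The walk spends only $O(\log b)$ of its first $\lambda$ steps in a set of $b$ nodes, in expectation, so a batch of $b$ nodes uses up only $O(\log b)$ levels. An action of the solver reveals about $\log s$ nodes, and this is the source of the factor $\log\log s$.

\subsection{Decoys imitate winning blocks}

A \emph{$d$-step game} is an environment that stops after $d$ steps and pays a number in $[0,1]$ determined by its final state. It has at most $s$ actions per state and reads at most $k$ table bits per step. Its value is its optimal expected payoff.

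\begin{lemma}
\label{lem:imitation}
Let $v(w)$ be the value of a $(D+1)$-step game on a single table $w$. For every $\theta\in\mathbb{R}$, with $\alpha$ uniform on $[m]^U$ and $y\sim\mu$,
\[
\Pr\big[v(w_\alpha)\ge\theta\big]\ \le\ \frac4\epsilon\,\Pr\big[v(w_y)\ge\theta-\epsilon/2\big]+\frac1s .
\]
\end{lemma}

The proof follows an optimal player for $w_\alpha$, whose actions gradually pin down the labels of a few nodes. We plant the levels of Lemma~\ref{lem:levels} in the corresponding cells of $y$. Each newly pinned label is one of very many candidates, so planting hardly changes the law of $y$. The game then sees almost the same bits in both tables: ones on moves between pinned cells, and zeros elsewhere.

\subsection{Adaptive calls}

Imitation works in one direction only. A decoy contains many more ones than a winning table, and a game can detect this. A planner could therefore look for a block that fails to be a decoy. The last lemma shows that such a search is slow.

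We identify $\by=(y_1,\dots,y_N)$ with its decoy tables, and write $\by^{i\to w}$ for the result of replacing the table of block $i$ by $w$.

\begin{lemma}
\label{lem:adaptive}
A deterministic algorithm adaptively chooses $q$ games with $D$ steps on $N$ tables, where $1\le q\le s$. It is run on $\by\sim\mu^N$ and told each value rounded down to a multiple of $\epsilon$. Let $v_1,\dots,v_q$ be the value functions of the games it chooses. For independent uniform $i\in[N]$ and $\alpha\in[m]^U$,
\[
\Pr\Big[\max_{h\le q}\big|v_h(\by^{i\to w_\alpha})-v_h(\by)\big|>4\epsilon\Big]\ \le\ \frac{9qkD}{N\epsilon^3}+\frac1s .
\]
\end{lemma}

A value can drop substantially only at the few blocks that an optimal strategy is likely to read. If a winning table can raise a value, then by Lemma~\ref{lem:imitation} a fresh decoy can raise it too. An entropy argument shows that the latter happens at few blocks, because the answers contain only $O(q\log(1/\epsilon))$ bits. Theorems~\ref{thm:main} and~\ref{thm:known} follow by truncating each discounted environment after $D\approx H\ln(1/\kappa)$ steps.

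\section{Related work}

\paragraph{Smaller discount factors.}
The bias of planning with a smaller discount factor, and its benefits as a regularizer, are studied by \citet{petrik2008} and \citet{jiang2015}. \citet{romoff2019}, \citet{janner2020} and \citet{tang2021} assemble long-horizon predictions from short-horizon ones. \citet{efroni2018} and \citet{cheng2021} use shaped problems with a smaller discount factor for control. These works analyze particular constructions, whereas Theorem~\ref{thm:main} concerns all planners.

\paragraph{Horizon reduction.}
\citet{park2025horizon} find that shortening the horizon helps offline RL to scale, and \citet{park2025transitive} develop a divide-and-conquer method, mainly for deterministic dynamics. \citet{nidadala2026} give counterexamples for particular forms of horizon reduction. Our environments generalize the sampling-based reductions of \citet{alur2021}, whose impossibility results concern logical specifications.

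\paragraph{Sequential complexity of planning.}
Solving MDPs is P-complete \citep{papadimitriou1987}, and \citet{liu2025} use related hardness results to argue that RL is inherently serial. Such conclusions depend on unproved separations of complexity classes. \citet{bakaev2025} prove unconditional depth bounds for the exact representation of functions by monotone and input-convex networks. Our bounds are in an oracle model, allow a constant relative error, and put no structural condition on the planner.

\paragraph{Round hierarchies.}
An environment can be read as a public-coin interactive proof in which the agent is the prover. The closest earlier results are therefore round hierarchies. \citet{babai1988} reduce the number of rounds by a constant factor. \citet{aiello1990} show that, relative to an oracle, a larger reduction is impossible. In their setting the number of rounds is polylogarithmic in the size of the oracle. \citet{gur2017} separate $r$ rounds from $O(r^2)$ rounds for proofs of proximity, for constant $r$. In Corollary~\ref{cor:poly}, the horizon is a fixed power of the instance size and the planner may make almost linearly many adaptive calls. We are not aware of an earlier result of this kind, or of the trade-off in Eqn~\eqref{eq:threshold}.

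\paragraph{Proof techniques.}
Hiding a value behind a choice of label comes from \citet{raz1999}, and \citet{derezende2016} use this device to study rounds. The partition in the proof of Lemma~\ref{lem:imitation} is a form of the density-restoring partition of \citet{goos2016} and \citet{goos2017}. The second-moment step is close to the argument of \citet{mossel2022}. The entropy argument for Lemma~\ref{lem:adaptive} adapts the coding lemma of \citet{paturi1997} to real-valued games. We prove everything that we use from these sources.

\section{Conclusion}

We have found the rate at which accuracy and action set size can be exchanged for horizon in stochastic control. The Taylor expansion of the discount factor, together with options, attains this rate. Beyond it, free access to a short-horizon solver saves little over reading the MDP, although the same solver handles policy evaluation and deterministic control at any horizon.

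These are worst-case statements, so the successes of horizon reduction in practice must rely on structure in the tasks. Two cases remain open. First, a step rule in our model cannot itself call the solver. Hierarchies that run the solution of a lower level are thus covered only when that solution has been extracted through calls. Second, for known dynamics our bound weakens as $\Delta$ grows, and it says nothing when $\Delta$ is of order $H'$.

\begin{thebibliography}{99}

\bibitem[Aiello et~al.(1990)]{aiello1990}
W.~Aiello, S.~Goldwasser and J.~H{\aa}stad. On the power of interaction. \emph{Combinatorica}, 10(1), 1990.

\bibitem[Alur et~al.(2021)]{alur2021}
R.~Alur, S.~Bansal, O.~Bastani and K.~Jothimurugan. A framework for transforming specifications in reinforcement learning. arXiv:2111.00272, 2021.

\bibitem[Babai and Moran(1988)]{babai1988}
L.~Babai and S.~Moran. Arthur--Merlin games: a randomized proof system, and a hierarchy of complexity classes. \emph{Journal of Computer and System Sciences}, 36(2), 1988.

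\bibitem[Bakaev et~al.(2025)]{bakaev2025}
E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman and A.~Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.

\bibitem[Cheng et~al.(2021)]{cheng2021}
C.-A. Cheng, A.~Kolobov and A.~Swaminathan. Heuristic-guided reinforcement learning. In \emph{NeurIPS}, 2021.

\bibitem[de~Rezende et~al.(2016)]{derezende2016}
S.~F. de~Rezende, J.~Nordstr\"om and M.~Vinyals. How limited interaction hinders real communication (and what it means for proof and circuit complexity). In \emph{FOCS}, 2016.

\bibitem[Efroni et~al.(2018)]{efroni2018}
Y.~Efroni, G.~Dalal, B.~Scherrer and S.~Mannor. Beyond the one-step greedy approach in reinforcement learning. In \emph{ICML}, 2018.

\bibitem[G\"o\"os et~al.(2016)]{goos2016}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing}, 45(5), 2016.

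\bibitem[G\"o\"os et~al.(2017)]{goos2017}
M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem[Gur and Rothblum(2017)]{gur2017}
T.~Gur and R.~D. Rothblum. A hierarchy theorem for interactive proofs of proximity. In \emph{ITCS}, 2017.

\bibitem[Janner et~al.(2020)]{janner2020}
M.~Janner, I.~Mordatch and S.~Levine. $\gamma$-models: generative temporal difference learning for infinite-horizon prediction. In \emph{NeurIPS}, 2020.

\bibitem[Jiang et~al.(2015)]{jiang2015}
N.~Jiang, A.~Kulesza, S.~Singh and R.~Lewis. The dependence of effective planning horizon on model accuracy. In \emph{AAMAS}, 2015.

\bibitem[Liu et~al.(2025)]{liu2025}
Y.~Liu, K.~Preechakul, K.~Kuwaranancharoen and Y.~Bai. The serial scaling hypothesis. arXiv:2507.12549, 2025.

\bibitem[Mossel et~al.(2022)]{mossel2022}
E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

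\bibitem[Nidadala and Guthi(2026)]{nidadala2026}
U.~K. Nidadala and V.~B. Guthi. Horizon reduction as information loss in offline reinforcement learning. arXiv:2601.00831, 2026.

\bibitem[Papadimitriou and Tsitsiklis(1987)]{papadimitriou1987}
C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research}, 12(3), 1987.

\bibitem[Park et~al.(2025a)]{park2025horizon}
S.~Park, K.~Frans, D.~Mann, B.~Eysenbach, A.~Kumar and S.~Levine. Horizon reduction makes RL scalable. In \emph{NeurIPS}, 2025.

\bibitem[Park et~al.(2025b)]{park2025transitive}
S.~Park, A.~Oberai, P.~Atreya and S.~Levine. Transitive RL: value learning via divide and conquer. arXiv:2510.22512, 2025.

\bibitem[Paturi et~al.(1997)]{paturi1997}
R.~Paturi, P.~Pudl\'ak and F.~Zane. Satisfiability coding lemma. In \emph{FOCS}, 1997.

\bibitem[Petrik and Scherrer(2008)]{petrik2008}
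M.~Petrik and B.~Scherrer. Biasing approximate dynamic programming with a lower discount factor. In \emph{NeurIPS}, 2008.

\bibitem[Raz and McKenzie(1999)]{raz1999}
R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica}, 19(3), 1999.

\bibitem[Romoff et~al.(2019)]{romoff2019}
J.~Romoff, P.~Henderson, A.~Touati, E.~Brunskill, J.~Pineau and Y.~Ollivier. Separating value functions across time-scales. In \emph{ICML}, 2019.

\bibitem[Sutton et~al.(1999)]{sutton1999}
R.~S. Sutton, D.~Precup and S.~Singh. Between MDPs and semi-MDPs: a framework for temporal abstraction in reinforcement learning. \emph{Artificial Intelligence}, 112, 1999.

\bibitem[Tang et~al.(2021)]{tang2021}
Y.~Tang, M.~Rowland, R.~Munos and M.~Valko. Taylor expansions of discount factors. In \emph{ICML}, 2021. arXiv:2106.06170.

\end{thebibliography}

\clearpage
\appendix
\section*{APPENDICES: Optimal Reductions of Discount Factors}

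\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:expansion} (error of the expansion)}

The function $Q_j$ is the optimal $\gamma_0$-discounted Q-function for the reward $r+(\gamma_1-\gamma_0)PV_{j-1}$. By the Bellman equation, $Q^*_{\gamma_1}$ is the optimal $\gamma_0$-discounted Q-function for the reward $r+(\gamma_1-\gamma_0)PV^*_{\gamma_1}$.

Suppose that $0\le V^*_{\gamma_1}-V_{j-1}\le b$. Then the second reward exceeds the first by an amount in $[0,(\gamma_1-\gamma_0)b]$. Hence both $Q^*_{\gamma_1}-Q_j$ and $V^*_{\gamma_1}-V_j$ take values in $[0,\frac{\gamma_1-\gamma_0}{1-\gamma_0}b]$. The claim follows by induction, starting from $V_{-1}=0$. \qed

\subsection{Proof of Proposition~\ref{prop:upper} (upper bound)}

Put $\gamma_0=2\gamma-1$, $\gamma_1=(\gamma')^\ell$ and $t=H'/(\ell H)\ge1$. Since $\ell\le H'/H$, we have
\[
\frac{\ell}{2H'}\le1-e^{-\ell/H'}\le1-\gamma_1\le\frac{\ell}{H'}\le\frac1H .
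\]
Thus $\gamma_1\ge\gamma\ge\gamma_0\ge0$. As $1-\gamma_0=2/H$, we also get $\frac{\gamma_1-\gamma_0}{1-\gamma_0}\le1-\frac1{4t}$. Let $K+1=\lceil4t\ln10\rceil$, so that $K\le9.22\,t$.

Consider the MDP whose actions are the options of length $\ell$, with their expected $\gamma'$-discounted rewards and with discount factor $\gamma_1$. Its optimal value function is $V^*_{\gamma'}$. Indeed, any sequence of options is a policy of $M$, and any $\ell$ steps of a deterministic optimal policy form an option. For the same reason, $Q^*_{\gamma'}(x_\circ,a)$ is the largest optimal Q-value of an option that starts with $a$.

Apply Eqn~\eqref{eq:control} to this MDP, and let $\widehat Q(a)$ be the maximum of $Q_K(x_\circ,o)$ over options $o$ that start with $a$. Proposition~\ref{prop:expansion} gives
\[
0\le Q^*_{\gamma'}(x_\circ,a)-\widehat Q(a)\le e^{-(K+1)/(4t)}H'\le H'/10 .
\]

The two probabilities in Algorithm~\ref{alg:step} sum to $(\gamma_0+\gamma_1)/(2\gamma)\le1$. Each step makes $\ell$ queries and emits a reward in $[0,1]$. Multiplying Eqn~\eqref{eq:control} by $2^{-j}/\ell$ shows that $2^{-j}V_j(x)/\ell$ solves the $\gamma$-discounted Bellman equation of this environment.

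Start the environment from a separate copy of $(x_\circ,K)$ at which only options starting with $a$ are available. Its value is $\widehat Q(a)/(2^K\ell H)$. The planner calls the solver once for each $a$ and returns the action with the largest answer. Its loss is at most $H'/10+2\kappa2^K\ell H$. Finally, $20\kappa2^K\le20\cdot2^{-4.78t}\le1$ and $\ell H\le H'$, so the loss is at most $H'/5$. \qed

\subsection{Proof of Lemma~\ref{lem:values} (values of the blocks)}

In a winning block, the agent enters at the cell $(0^\lambda,\alpha_{0^\lambda})$ and always chooses $(\alpha_{u^0},\alpha_{u^1})$. It then earns $1$ at every step, which is the most possible. Reaching the block takes two steps, so the Q-value is $(\gamma')^2H'$.

In a decoy block, let $\bar y$ equal $y$ on cells with a numerical level, and $0$ on the other cells and on the zero-reward absorbing state. We use the fact that a function $f$ with $f(x)\ge r(x,a)+\gamma'Pf(x,a)$ for all pairs $(x,a)$ is an upper bound on $V^*_{\gamma'}$.

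In the fatal version, take $f=\bar y$. For a move with bit $1$, the required inequality follows from Eqn~\eqref{eq:descent}. For a move with bit $0$, it reads $\bar y\ge0$. Hence every cell has value at most $R$.

In the fixed-kernel version, take $f=(RH'+\bar y)/(R+1)$. Then
\[
f-\gamma'Pf=\frac{R+\bar y-\gamma'P\bar y}{R+1}.
\]
This is at least $1$ for a move with bit $1$, and at least $0$ for every move. Hence every cell has value at most $\frac{R(H'+1)}{R+1}=H'+1-\frac{H'+1}{R+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:levels} (online levels)}

By repeating the last set, we may assume that the chain has length $L$. For $f:U\to\mathbb{R}$, write $Pf(u)=\frac12(f(u^0)+f(u^1))$ and $\mathcal Lf=f-Pf$. Let $G=\sum_{i=0}^{\lambda-1}P^i$.

The matrix $P$ is doubly stochastic. After $i\le\lambda$ steps, the walk from any node is uniform on $2^i$ nodes. Hence, for every $F\subseteq U$,
\begin{equation}
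\mathcal LG\one_F=\one_F-\frac{|F|}{n},\qquad\sum_uG\one_F(u)=\lambda|F|,\qquad\one_F\le G\one_F\le\log_2(1+|F|)+2 .
\label{eq:green}
\end{equation}
To check the last bound for $F\ne\emptyset$, note that $P^i\one_F\le\min\{1,2^{-i}|F|\}$. Write $\lceil\log_2|F|\rceil=\log_2|F|+\vartheta$ with $\vartheta\in[0,1)$. The sum over $i$ is then at most $\log_2|F|+\vartheta+2^{1-\vartheta}\le\log_2|F|+2$.

\paragraph{The rule.}
Let $g_t=G\one_{I_t}$ and $\bar I_t=\{u:g_t(u)\ge1/2\}$. These sets increase with $t$. By Eqn~\eqref{eq:green}, $\bar I_0=\emptyset$, $I_t\subseteq\bar I_t$ and $|\bar I_L|\le2\lambda LB$. For $1\le t\le L$, define
\begin{gather*}
F_t=\bar I_t\setminus\bar I_{t-1},\qquad b_t=2\log_2(1+|F_t|)+4,\\
\phi_t=b_tg_{t-1}+G\one_{F_t},\qquad\psi_t=\min\{\phi_t,b_t\}-b_t,\qquad f_t=\psi_1+\dots+\psi_t .
\end{gather*}
The function $f_t$ depends only on $I_1,\dots,I_t$. For $u\in I_t\setminus I_{t-1}$, we set $z(u)=R+\lceil4f_t(u)\rceil$.

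On $I_{t-1}$ we have $g_{t-1}\ge1$, and so $\psi_t=0$. Later rounds therefore do not change the value of $f_t$ at a revealed node, and $z=R+\lceil4f_L\rceil$ on $I_L$.

\paragraph{Range.}
We have $-b_t\le\psi_t\le0$. By concavity of the logarithm and~\eqref{eq:room},
\[
\sum_{t=1}^Lb_t\le L\big(2\log_2(1+2\lambda B)+4\big)\le R/4 .
\]
Hence $z$ takes values in $\{0,\dots,R\}$.

\paragraph{Descent.}
Let $\eta_t=(b_t|I_{t-1}|+|F_t|)/n$. Eqn~\eqref{eq:green} gives $\mathcal L\phi_t\ge\one_{F_t}-\eta_t$. We claim that also
\begin{equation}
\mathcal L\psi_t\ge\one_{F_t}-\eta_t .
\label{eq:clip}
\end{equation}
Suppose first that $\phi_t(u)<b_t$. Then $\psi_t(u)=\phi_t(u)-b_t$, while $\psi_t\le\phi_t-b_t$ everywhere. So $\mathcal L\psi_t(u)\ge\mathcal L\phi_t(u)$, and Eqn~\eqref{eq:clip} holds at $u$.

Suppose next that $\phi_t(u)\ge b_t$. Then $\mathcal L\psi_t(u)=-P\psi_t(u)\ge0$. Moreover $u\notin F_t$, because on $F_t$ we have $g_{t-1}<1/2$ and $G\one_{F_t}\le b_t/2$. So Eqn~\eqref{eq:clip} holds at $u$ in this case too.

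By Eqn~\eqref{eq:params}, $\sqrt n\ge8LBR$. Also $\sqrt n\ge\lambda$, since $\lambda\ge4$. Hence $n\ge5\lambda LBR\ge LB(R+4\lambda)$, and
\[
\sum_{t=1}^L\eta_t\le\frac{LB\,(R/4+2\lambda)}{n}\le\frac12 .
\]
Summing Eqn~\eqref{eq:clip} over $t$ gives $\mathcal Lf_L\ge1/2$ on $\bar I_L\supseteq I_L$. If $u,u^0,u^1\in I_L$, rounding loses at most $1$, and so
\[
z(u)-\tfrac12\big(z(u^0)+z(u^1)\big)\ge4\mathcal Lf_L(u)-1\ge1 . \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:imitation} (imitation)}

Eqn~\eqref{eq:params} implies that $m\ge\max\{4,1/\xi\}$, that $m^{-1/2}\le p\le(R+1)p=\xi/k$, and that $n/(p\sqrt m)\le\xi^2$.

\paragraph{Configurations.}
A nonempty set $\Omega\subseteq[m]^U$ is \emph{spread off $I$} if two conditions hold. First, all its members agree on $I$. Second, for every $J\subseteq U\setminus I$, each assignment of labels to $J$ is taken by at most a fraction $m^{-|J|/2}$ of $\Omega$. We use the following fact.

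\medskip\noindent
\textbf{Extraction.} If the members of a nonempty set $\Omega'$ agree on $I$, there are $J\subseteq U\setminus I$ and $\Omega''\subseteq\Omega'$ such that $\Omega''$ is spread off $I\cup J$ and $|\Omega''|\ge m^{-|J|/2}|\Omega'|$.
\medskip

To see this, take a largest $J\subseteq U\setminus I$ on which some assignment is taken by at least a fraction $m^{-|J|/2}$ of $\Omega'$. The empty set qualifies, so such a $J$ exists. Let $\Omega''$ consist of the members with that assignment. A violation of the second condition for $\Omega''$ would allow us to enlarge $J$.

A \emph{configuration} $\sigma$ of stage $t\in\{1,\dots,L\}$ is a chain $I_1\subseteq\dots\subseteq I_t=I$ together with a set $\Omega$ that is spread off $I$ and satisfies
\begin{equation}
|\Omega|\ge(\xi/s)^t\,m^{\,n-|I|/2}.
\label{eq:large}
\end{equation}
Since $|\Omega|\le m^{n-|I|}$, this forces $|I|\le2t\log(s/\xi)/\log m\le tB$. So Lemma~\ref{lem:levels} applies to the chain and gives levels $z$ on $I$.

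The \emph{pinned cells} of $\sigma$ are the cells $(u,\alpha_u)$ with $u\in I$ and $\alpha\in\Omega$. Let $\mu_\sigma$ be $\mu$ conditioned on the event that each pinned cell $(u,\alpha_u)$ has level $z(u)$. Let $w_\sigma$ be the table with $w_\sigma(e)=1$ if and only if all cells of $e$ are pinned.

\paragraph{Both tables look like $w_\sigma$.}
Let $\alpha$ be uniform on $\Omega$ and let $y\sim\mu_\sigma$. For every move $e$,
\begin{equation}
\Pr[w_\alpha(e)\ne w_\sigma(e)]\le\xi/k,\qquad\Pr[w_y(e)\ne w_\sigma(e)]\le\xi/k .
\label{eq:reference}
\end{equation}
If all cells of $e$ are pinned, then $w_\alpha(e)=1$ by definition and $w_y(e)=1$ by Lemma~\ref{lem:levels}. Otherwise, let $(u,j)$ be a cell of $e$ that is not pinned. The event $w_\alpha(e)=1$ requires $\alpha_u=j$. This is impossible if $u\in I$, and has probability at most $m^{-1/2}$ if $u\notin I$. The event $w_y(e)=1$ requires $y(u,j)\ne\bot$, which has probability $(R+1)p$. This proves Eqn~\eqref{eq:reference}.

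\paragraph{The induction.}
Let $W_d(x;w)\in[0,1]$ be the optimal value of the game on the table $w$, from the game state $x$ with $d$ steps left. We prove that for every configuration $\sigma$ of stage $t$, every $d\le L-t$ and every $x$,
\begin{equation}
\E_{\alpha\in\Omega}\,W_d(x;w_\alpha)\ \le\ \E_{y\sim\mu_\sigma}W_d(x;w_y)+4d\xi .
\label{eq:induction}
\end{equation}
For $d=0$, both sides equal the payoff at $x$. Let $d\ge1$, and choose for each $\alpha\in\Omega$ an optimal action for $W_d(x;w_\alpha)$.

\emph{Step 1: partition.} Repeat the following while more than a fraction $\xi$ of $\Omega$ remains. Among the remaining labelings, take those with the most common optimal action. They number at least $\xi|\Omega|/s$. Apply extraction to them and remove the resulting set.

This produces a remainder $\Omega_0$ and parts $\Omega_1,\Omega_2,\dots$. For $i\ge1$, the part $\Omega_i$ has a common optimal action $a_i$, is spread off some set $I\cup J_i$, and satisfies $|\Omega_i|\ge(\xi/s)m^{-|J_i|/2}|\Omega|$. Appending $I\cup J_i$ to the chain thus gives a configuration $\sigma_i$ of stage $t+1$. Its levels agree with those of $\sigma$ on $I$. Put $\rho_i=|\Omega_i|/|\Omega|$, so that $\rho_0\le\xi$.

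\emph{Step 2: planting hardly changes the law of $y$.} Let $\bar\mu=\rho_0\mu_\sigma+\sum_{i\ge1}\rho_i\mu_{\sigma_i}$. For $\alpha\in\Omega_i$ with $i\ge1$, let $z_i$ denote the levels of $\sigma_i$ and define
\[
\Lambda_\alpha(y)=\prod_{u\in J_i}p^{-1}\,\one[y(u,\alpha_u)=z_i(u)].
\]
For $\alpha\in\Omega_0$, let $\Lambda_\alpha=1$. The density of $\bar\mu$ with respect to $\mu_\sigma$ is then $\E_{\alpha\in\Omega}\Lambda_\alpha$.

Under $\mu_\sigma$, the cells are independent. In the expectation of $\Lambda_\alpha\Lambda_{\alpha'}$, a cell that occurs in one factor contributes $1$, and a cell that occurs in both contributes $1/p$ or $0$. Hence, for independent uniform $\alpha,\alpha'\in\Omega$,
\begin{align*}
\E_{\mu_\sigma}\big[(\E_\alpha\Lambda_\alpha)^2\big]
&\le\E_{\alpha,\alpha'}\prod_{u\notin I}\big(1+p^{-1}\one[\alpha_u=\alpha'_u]\big)
=\sum_{J\subseteq U\setminus I}p^{-|J|}\Pr[\alpha_J=\alpha'_J]\\
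&\le\Big(1+\frac1{p\sqrt m}\Big)^n\le e^{\xi^2}.
\end{align*}
By the Cauchy--Schwarz inequality, the total variation distance between $\bar\mu$ and $\mu_\sigma$ is at most $\frac12(e^{\xi^2}-1)^{1/2}\le\xi$.

\emph{Step 3: one step of the game.} Fix $i\ge1$. For each seed $\zeta$, run the step rule from $x$ with action $a_i$ on the table $w_{\sigma_i}$, and let $x_\zeta$ be the next state. This run reads at most $k$ bits. By Eqn~\eqref{eq:reference}, the run with the same seed on $w_\alpha$, for $\alpha$ uniform on $\Omega_i$, also leads to $x_\zeta$ with probability at least $1-\xi$. The same holds for the run on $w_y$ with $y\sim\mu_{\sigma_i}$. Therefore
\begin{align*}
\E_{\alpha\in\Omega_i}W_d(x;w_\alpha)
&\le\E_\zeta\,\E_{\alpha\in\Omega_i}W_{d-1}(x_\zeta;w_\alpha)+\xi\\
&\le\E_\zeta\,\E_{y\sim\mu_{\sigma_i}}W_{d-1}(x_\zeta;w_y)+(4d-3)\xi\\
&\le\E_{y\sim\mu_{\sigma_i}}W_d(x;w_y)+(4d-2)\xi .
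\end{align*}
The first line uses the optimality of $a_i$ for $w_\alpha$. The second is the induction hypothesis. The third holds because $a_i$ is also available to a player facing $w_y$.

Now average over $i$ with weights $\rho_i$. The remainder $\Omega_0$ contributes at most $\xi$, and replacing $\bar\mu$ by $\mu_\sigma$ costs at most $\xi$. This proves Eqn~\eqref{eq:induction}.

\paragraph{Conclusion.}
Let $\Omega'=\{\alpha:v(w_\alpha)\ge\theta\}$ and $\beta=|\Omega'|/m^n$. If $\beta<1/s$ or $\theta\le\epsilon/2$, the lemma is immediate. Otherwise, apply extraction to $\Omega'$ with $I=\emptyset$. We obtain $\Omega\subseteq\Omega'$ that is spread off some set $J$, with
\[
m^{n-|J|}\ge|\Omega|\ge\beta\,m^{\,n-|J|/2}.
\]
In particular Eqn~\eqref{eq:large} holds with $t=1$, so $J$ and $\Omega$ form a configuration $\sigma$ of stage $1$. Also $m^{-|J|/2}\ge\beta$.

Eqn~\eqref{eq:induction} with $d=L-1=D+1$ gives $\E_{\mu_\sigma}v(w_y)\ge\theta-\epsilon/4$. Since $v\le1$, the event $v(w_y)\ge\theta-\epsilon/2$ has probability at least $\epsilon/4$ under $\mu_\sigma$. The law $\mu_\sigma$ is $\mu$ conditioned on an event of probability $p^{|J|}\ge m^{-|J|/2}\ge\beta$. So the event $v(w_y)\ge\theta-\epsilon/2$ has probability at least $\beta\epsilon/4$ under $\mu$. \qed

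\subsection{Proof of Lemma~\ref{lem:adaptive} (adaptive calls)}

\paragraph{Locality.}
Fix a $D$-step game with value function $v$, tables $\bw$, and a strategy that is optimal for $\bw$. Let $\omega_l$ be the probability that a play of this strategy reads a bit of block $l$. Then $\sum_l\omega_l\le kD$. If $\bw'$ agrees with $\bw$ outside a set $Z$ of blocks, then
\begin{equation}
v(\bw')\ge v(\bw)-\sum_{l\in Z}\omega_l .
\label{eq:local}
\end{equation}
Indeed, with the same strategy and the same seeds, the plays on $\bw$ and $\bw'$ coincide unless the former reads a block in $Z$.

\paragraph{Decreases.}
Fix $\by$, which determines the games $v_1,\dots,v_q$. By Eqn~\eqref{eq:local}, replacing block $i$ can lower $v_h$ by more than $4\epsilon$ only if $\omega_i>4\epsilon$ in that game. This holds for at most $kD/(4\epsilon)$ blocks per game. So the probability that some value falls by more than $4\epsilon$ is at most $qkD/(4\epsilon N)$.

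\paragraph{Increases.}
Still fixing $\by$, define for each block $i$
\[
\Gamma_i(w)=\max_{h\le q}\big[v_h(\by^{i\to w})-v_h(\by)\big],\qquad Y_i=\{y:\Gamma_i(w_y)\ge3\epsilon\}.
\]
The function $\frac12(1+\Gamma_i)$ is the value of a $(D+1)$-step game on the single table $w$. In this game, the first action chooses $h$, which is allowed because $q\le s$. Game $h$ is then played with the other blocks fixed as in $\by$, and its payoff $\Phi$ is replaced by $\frac12(1+\Phi-v_h(\by))\in[0,1]$. Lemma~\ref{lem:imitation} with $\theta=\frac12+2\epsilon$ gives
\begin{equation}
\Pr_\alpha\big[\Gamma_i(w_\alpha)\ge4\epsilon\big]\le\frac4\epsilon\,\mu(Y_i)+\frac1s .
\label{eq:transfer}
\end{equation}

\paragraph{Few blocks are sensitive to a fresh decoy.}
Let $\mathcal T(\by)$ be the list of rounded answers. It takes at most $(1+1/\epsilon)^q$ values. Form a random set $Z\subseteq[N]$, independent of $\by$, by including each block independently with probability $\tau=\epsilon/(kD)$. Obtain $\by'$ from $\by$ by drawing the blocks in $Z$ afresh from $\mu$.

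The quantity $\Pr[\mathcal T(\by')=\mathcal T(\by)\mid\by,Z]$ is the probability of the observed list, given $Z$ and the blocks outside $Z$. The expectation of its negative logarithm is thus a conditional entropy of $\mathcal T$, and
\begin{equation}
\E\Big[-\ln\Pr\big[\mathcal T(\by')=\mathcal T(\by)\,\big|\,\by,Z\big]\Big]\le q\ln(1+1/\epsilon).
\label{eq:entropy}
\end{equation}

We now bound the left-hand side from below. Fix $\by$. For each $i$ and each $y\in Y_i$, choose an index $h$ with $v_h(\by^{i\to w_y})\ge v_h(\by)+3\epsilon$. Let $\omega^{i,y}_l$ be the reading probabilities of an optimal strategy in game $h$ on $\by^{i\to w_y}$. Define
\[
Y_i^Z=\Big\{y\in Y_i:\ \sum_{l\in Z\setminus\{i\}}\omega^{i,y}_l\le2\epsilon\Big\}.
\]
For fixed $y\in Y_i$, the sum has expectation at most $\tau kD=\epsilon$ and is independent of the event $i\in Z$. Markov's inequality gives
\begin{equation}
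\E_Z\sum_{i\in Z}\mu(Y_i^Z)\ge\frac\tau2\sum_{i=1}^N\mu(Y_i).
\label{eq:markov}
\end{equation}

Suppose that $y'_i\in Y_i^Z$ for some $i\in Z$. The tables $\by'$ and $\by^{i\to w_{y'_i}}$ agree outside $Z\setminus\{i\}$. By Eqn~\eqref{eq:local}, $v_h(\by')\ge v_h(\by)+\epsilon$ for the chosen index $h$. This rules out $\mathcal T(\by')=\mathcal T(\by)$, since equal lists would mean that the algorithm chose the same games and received the same rounded values. The fresh blocks are independent, so
\[
\Pr\big[\mathcal T(\by')=\mathcal T(\by)\,\big|\,\by,Z\big]\le\prod_{i\in Z}\big(1-\mu(Y_i^Z)\big)\le\exp\Big(-\sum_{i\in Z}\mu(Y_i^Z)\Big).
\]
Together with Eqns~\eqref{eq:entropy} and~\eqref{eq:markov}, this yields
\[
\E_\by\sum_{i=1}^N\mu(Y_i)\le\frac{2qkD}{\epsilon}\ln(1+1/\epsilon)\le\frac{2qkD}{\epsilon^2}.
\]

By Eqn~\eqref{eq:transfer}, the probability that some value rises by more than $4\epsilon$ is at most $8qkD/(N\epsilon^3)+1/s$. Adding the probability of a decrease proves the lemma. \qed

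\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:known} (lower bounds)}
\label{app:theorems}

\paragraph{The two classes.}
For Theorem~\ref{thm:main}, use the fatal version with
\[
\bar H=H',\qquad R=\lfloor H'/4\rfloor,\qquad r_\circ=1/2 .
\]
For Theorem~\ref{thm:known}, use the fixed-kernel version with
\[
\bar H=H'/\Delta,\qquad R=\lfloor\bar H/5\rfloor-1,\qquad r_\circ=(\gamma')^2(1-2\Delta/H').
\]
In both cases, the hypothesis is $H\ln(1/\kappa)\ln\ln s\le c\bar H$. Its left-hand side is at least $1$. Taking $c\le1/20$, we get $H'\ge\bar H\ge20$ and $\bar H/10\le R\le\bar H$.

Set $\epsilon=\kappa/10$ and $D=\lceil H\ln(2/\kappa)\rceil$, and define the other parameters by Eqn~\eqref{eq:params}. Then $L\le4H\ln(1/\kappa)\le4c\bar H/\ln\ln s$. In particular $L,R\le H'\le s$, so $\lambda$ and $B$ are both $O(\ln s)$. The right-hand side of~\eqref{eq:room} is therefore $O(L\ln\ln s)=O(c\bar H)$, with absolute constants. Hence~\eqref{eq:room} holds when $c$ is small enough.

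The class consists of all MDPs $M(\bw)$. Each has at most $Nnm^3+Nm+4$ state-action pairs. By Eqn~\eqref{eq:params}, this is at most $N(kH'\ln s/\kappa)^C$ for an absolute constant $C$.

\paragraph{The right action.}
We have $Q^*_{\gamma'}(x_\circ,\textsf{quit})=r_\circ H'$, and we compare this with Lemma~\ref{lem:values}.

In the fatal version, \textsf{quit} is worth $H'/2$. The action \textsf{enter} is worth at most $H'/4$ if all blocks are decoys, and at least $H'-2\ge3H'/4$ if some block is winning. In both cases the gap exceeds $H'/5$.

In the fixed-kernel version, \textsf{quit} is worth $(\gamma')^2(H'-2\Delta)$. The action \textsf{enter} is worth at most $(\gamma')^2(H'+1-5\Delta)\le(\gamma')^2(H'-4\Delta)$ if all blocks are decoys, and $(\gamma')^2H'$ if some block is winning. In both cases the gap is at least $2(\gamma')^2\Delta>\Delta$.

So in either version, a correct planner must output \textsf{quit} when all blocks are decoys and \textsf{enter} when some block is winning, each with probability at least $2/3$.

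\paragraph{From environments to games.}
A direct query reveals at most one bit. The planner can obtain this bit from one solver call instead, using an environment that reads the bit and pays it at every step. Since $\kappa\le1/4$, the answer determines the bit. We may thus assume that the planner makes exactly $q\ge1$ solver calls and no direct queries. If $q\ge N$, the claimed bound holds, so assume that $q<N\le s$.

Each environment gives a $D$-step game as follows. Replace each reward by a Bernoulli variable $b_t$ with the same mean, store these bits in the state, and pay $(1-\gamma)\sum_{t<D}\gamma^tb_t$ at the end. The value $v$ of this game is the normalized optimal return over $D$ steps. It is within $\gamma^D\le\kappa/2$ of the value of the environment.

\paragraph{Two runs with the same answers.}
Draw $\by\sim\mu^N$, a uniform block $i$ and a uniform labeling $\alpha$. We run the planner twice with the same random coins.

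The first run is on $M(\by)$. Its solver answers $\epsilon\lfloor v(\by)/\epsilon\rfloor$, with error at most $\epsilon+\kappa/2\le\kappa$.

The second run is on $M(\by^{i\to w_\alpha})$. Its solver gives the same answer as the first whenever $|v(\by^{i\to w_\alpha})-v(\by)|\le4\epsilon$. The error is then at most $5\epsilon+\kappa/2=\kappa$. On all other environments it gives the exact value.

Both solvers are valid and do not depend on the planner's coins. By correctness, the two outputs differ with probability at least $1/3$. For fixed coins, the runs are identical outside the event in Lemma~\ref{lem:adaptive}. Therefore
\[
\frac13\le\frac{9qkD}{N\epsilon^3}+\frac1{16}.
\]
Since $D\le H'$ and $\epsilon=\kappa/10$, this gives $q\ge\kappa^3N/(36000\,kH')$. Decreasing $c$ if necessary completes the proof. \qed

\paragraph{Extensions to $\gamma'=1$.}
Consider the undiscounted return over $T$ steps. Use the fatal version with $R=\lfloor T/4\rfloor$ and $r_\circ=1/2$. Then \textsf{quit} is worth $T/2$, and \textsf{enter} is worth $T-2$ if some block is winning. In a decoy, the inequality $\bar y\ge r+P\bar y$ holds without discounting, so \textsf{enter} is worth at most $R$ if all blocks are decoys. The rest of the proof is unchanged, with $T$ in place of $H'$.

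\subsection{Proof of Corollaries~\ref{cor:threshold} and~\ref{cor:poly}}

The second part of Corollary~\ref{cor:threshold} is Theorem~\ref{thm:main}. For the first part, let
\[
\ell_0=\big\lfloor\tfrac12\log_2\log_2s\big\rfloor\ge\tfrac14\log_2\log_2s,\qquad\ell=\min\{\ell_0,\lfloor H'/H\rfloor\}\ge1 .
\]
Every state has at most $A\le S$ actions, so $\log_2A^{2^\ell}\le\sqrt{\log_2s}\,\log_2S\le\log_2s$. Also $k\ge\ell$. If $\ell=\ell_0$, then
\[
\frac{14H'}{\ell H}\le\frac{56H'}{H\ln\ln s}\le\ln\frac1\kappa\le\log_2\frac1\kappa .
\]
Otherwise $H'/(\ell H)\le2$, and $14H'/(\ell H)\le28\le\log_2(1/\kappa)$. In both cases Proposition~\ref{prop:upper} applies.

For Corollary~\ref{cor:poly}, both $\ln(1/\kappa)$ and $\ln\ln s$ are $O(a\ln H')$. So~\eqref{eq:hypothesis} holds when $c'$ is small enough. Take $N=\lceil(H')^b\rceil$ for a constant $b$, so that $s\ge\max\{16,N,H'\}$ for large $H'$. There is a constant $C'$, depending only on $a$, such that Theorem~\ref{thm:main} gives a class of size $S'\le(H')^{b+C'}$ that requires at least $(H')^{b-C'}$ calls. With $b=2C'/\eta$, we have $(S')^{1-\eta}\le(H')^{b+C'-\eta b}=(H')^{b-C'}$. \qed

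\end{document}
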